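# THE MEAN SQUARE ERROR OF THE KERNEL REGRESSION ESTIMATOR WHEN THE KERNEL CHANGES SIGN

Claude

*Autonomous unpublished manuscript*

## Summary

We study the mean square error at a point of the unmodified Nadaraya–Watson estimator, allowing the kernel to take negative values. The observations are independent and identically distributed, and the regressor is real. The design density, the regression function and the conditional variance are continuous at the point, and the density is positive there. For bounded kernels with compact support we obtain: 1) a necessary and sufficient condition on the kernel for the error to tend to zero under all such distributions; 2) a Diophantine form of this condition for kernels with finitely many values, with an explicit sharp threshold; 3) the fact that a sign-changing kernel with concave modulus of continuity $\omega$ can satisfy the condition if and only if $\int_0^1\omega(t)^{-2}dt<\infty$, in which case such kernels exist of every order; and 4) the higher-order speed of convergence under the condition and Sobolev smoothness.

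## 1. Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ of real random variables, where $X$ has a density $g$ and $\mathrm E|Y|<\infty$. Write $\eta$ and $\sigma^2$ for the conditional mean and variance of $Y$ given $X$. A point $x$ is fixed throughout. We call the distribution *regular* if $g(x)>0$ and $g,\eta,\sigma^2$ are finite and continuous at $x$.

The estimator of Nadaraya [2] and Watson [3] is

$$\tilde\eta_n(x)=\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h(n)}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h(n)}\Big),\tag{1.1}$$

with the value $0$ when the denominator vanishes. Our subject is

$$R_n=\mathrm E[\tilde\eta_n(x)-\eta(x)]^2 .$$

Except in Theorem 5.1, where 2° is not needed, a kernel is a Borel function such that

1° $\kappa=\sup|K|<\infty$, $\int|K|<\infty$ and $\int K=1$,

2° $K$ vanishes outside a bounded interval.

It is *of order $m$* if $\int u^iK(u)du=0$ for $1\le i<m$. The bandwidth always satisfies

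1′ $h(n)\to0$,

2′ $nh(n)\to\infty$.

For the divergence results of Section 3 we also use

3′ $h(n+1)/h(n)\to1$.

Noda [5] asserted that $R_n\to0$ for all kernels in the class of Parzen [1], and he gave a speed of convergence for kernels of order $m$. When $m\ge3$ such a kernel takes negative values, so the denominator of (1.1) can be small through cancellation. Härdle and Marron [9] pointed out that the moments of the estimator may then fail to exist.

The moment results of Collomb [6], Spiegelman and Sacks [8] and Doukhan and Lang [14] concern nonnegative kernels. In [14, Section 4] the authors note that they cannot handle the moments of the ratio without nonnegativity, and that this confines their rates to smoothness below three. A common way round a small denominator is to modify it, as Fan [10] did for local linear smoothing.

We leave the estimator as it is and ask: *for which kernels are Noda's conclusions true?* We know of no earlier kernel of order three or more for which $R_n\to0$ has been validly proved.

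The answer is expressed by one number. Let $G=\{u:K(u)\ne0\}$ and let $L$ be its Lebesgue measure. Let $U_1,U_2,\dots$ be independent and uniform on $G$, and put

$$W_i=K(U_i),\qquad S_N=\sum_{i=1}^NW_i,\qquad V_N=\frac{1}{S_N^2}\sum_{i=1}^NW_i^2,\qquad a_N=\mathrm E[V_N;\,V_N>1],\tag{1.2}$$

with $V_N=0$ if $S_N=0$. Let $\rho=\rho(K)$ be the radius of convergence of $\sum_{N\ge1}a_Nz^N$, with $\rho=0$ if some $a_N$ is infinite. A nonnegative kernel has $V_N\le1$, and so $\rho=\infty$.

In Sections 2 and 3 we show that $R_n\to0$ for all regular distributions and all bandwidths if and only if

$$\rho(K)>1 .\tag{1.3}$$

When (1.3) holds, so does the classical bias–variance formula. When $\rho<1$, $\sigma^2(x)>0$ and 3′ holds, $R_n$ grows at least exponentially in $nh(n)$ along a subsequence, and we find the exact exponent.

Section 4 evaluates $\rho$ for kernels with finitely many values. An example is the fourth-order kernel

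$$K_s(u)=\frac{I\{|u|\le s\}-s^3I\{|u|\le1\}}{2s(1-s^2)},\qquad0<s<1,\tag{1.4}$$

a jackknife combination of two rectangular kernels in the sense of Schucany and Sommers [7]. It satisfies (1.3) if and only if $s^3$ is rational or the denominators $q_j$ of the continued fraction of $s^3$ satisfy

$$2\limsup_{j\to\infty}\frac{\log q_{j+1}}{q_j}<2s^3\log s+(1-s^3)\log(1+s+s^2).\tag{1.5}$$

Section 5 treats continuous kernels. A sign-changing kernel with concave modulus of continuity $\omega$ that satisfies (1.3) exists if and only if

$$\int_0^1\frac{dt}{\omega(t)^2}<\infty ,\tag{1.6}$$

and then such kernels exist of every order. Thus every Hölder exponent below $1/2$ is possible, while the exponent $1/2$, and even the modulus of continuity of Brownian motion, is not. Section 6 gives the higher-order speed of convergence under (1.3).

*Remark 1.1.* Noda imposes a further condition 2″ on $h$. As printed, it requires $\sum_{n\ge m}1/(n^2h(n))=O(m^{-1-\alpha})$ with $\alpha>0$, which is incompatible with 1′. We therefore read his statements under 1′ and 2′, as in his introduction. His argument for $R_n\to0$ uses, inside an expectation, a bound on the denominator that is valid only from a random index on.

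Below, $C$ and $c$ denote positive constants that may change from line to line.

## 2. Convergence of the mean square error when $\rho>1$

Write $h=h(n)$, $t=nh$, $\tau_n=Lg(x)nh$, $\mathcal X=(X_1,\dots,X_n)$, and

$$K_i=K\Big(\frac{x-X_i}h\Big),\quad S=\sum_{i=1}^nK_i,\quad V=\frac1{S^2}\sum_{i=1}^nK_i^2,\quad\Delta_i=Y_i-\eta(x),\quad T=\tilde\eta_n(x)-\eta(x),$$

with $V=0$ if $S=0$. Let $\nu$ be the number of indices with $K_i\ne0$. It is binomial with parameters $n$ and $p_n=h\int_Gg(x-hu)du$, and $np_n\sim\tau_n$ for a regular distribution.

**LEMMA 2.1.** *Let the distribution be regular. There is a sequence $\epsilon_n\to0$ such that, for all large $n$ and $1\le N\le n$,*

$$(1-\epsilon_n)^Na_N\le\mathrm E[V\,I\{V>1\}\mid\nu=N]\le(1+\epsilon_n)^Na_N ,\tag{2.1}$$

$$\tfrac12\sigma^2(x)V\le\mathrm E[T^2\mid\mathcal X]\le C(1+\nu V).\tag{2.2}$$

*If $\rho>0$ and $z>1/\rho$, then for all large $n$*

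$$\mathrm E[\nu V;\,V>1]\le C\exp\{(z-1)np_n\}.\tag{2.3}$$

PROOF. Given $\nu=N$, the $N$ points $(x-X_i)/h$ that fall in $G$ are independent, with density $hg(x-hu)/p_n$ on $G$. The ratio of this density to $1/L$ tends to $1$ uniformly on $G$. This gives (2.1).

If $S=0$, then $T=-\eta(x)$ and $V=0$, so (2.2) holds. Otherwise $T=\sum K_i\Delta_i/S$. Its conditional variance is $\sum K_i^2\sigma^2(X_i)/S^2$, which gives the lower bound. The upper bound follows from $T^2\le V\sum_{K_i\ne0}\Delta_i^2$, since $\eta$ and $\sigma^2$ are bounded near $x$.

Finally, choose $z'\in(1/\rho,z)$, so that $a_N\le Cz'^N$. For large $n$ we have $N(1+\epsilon_n)^Na_N\le Cz^N$ for all $N$. Hence (2.3) follows from (2.1) and $\mathrm Ez^\nu\le\exp\{(z-1)np_n\}$. ∎

Put $B=\int K^2$ and

$$b_n=\frac{\int K(u)\,(g\eta)(x-hu)\,du}{\int K(u)\,g(x-hu)\,du}-\eta(x).$$

For a regular distribution, $b_n\to0$.

**THEOREM 2.1.** *If $\rho(K)>1$, then for every regular distribution*

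$$R_n=b_n^2\,(1+o(1))+\frac{B\sigma^2(x)}{g(x)\,nh(n)}+o\Big(\frac1{nh(n)}\Big).\tag{2.4}$$

PROOF. Let $Z=\sum K_i\Delta_i$. By continuity at $x$,

$$\mathrm ES=t\,(g(x)+o(1)),\qquad\mathrm EZ=b_n\mathrm ES,\qquad\operatorname{Var}Z=t\,(Bg(x)\sigma^2(x)+o(1)).$$

Hence

$$\frac{\mathrm EZ^2}{(\mathrm ES)^2}=b_n^2+\frac{B\sigma^2(x)+o(1)}{g(x)\,t}.\tag{2.5}$$

Let $\mathcal E=\{|S-\mathrm ES|\le t^{3/4}\}$. The $K_i$ are bounded and $\operatorname{Var}S=O(t)$, so Bernstein's inequality gives $\mathrm P(\mathcal E^c)\le2e^{-c\sqrt t}$. Since $\mathrm E\nu^4=O(t^4)$, the Schwarz inequality gives

$$\mathrm E[1+\nu^2;\,\mathcal E^c]=o(1/t).\tag{2.6}$$

On $\mathcal E$ we have $S=(1+O(t^{-1/4}))\mathrm ES\neq0$ and $T=Z/S$. Also $\mathrm E[Z^2\mid\mathcal X]\le C\nu^2$, so $\mathrm E[Z^2;\mathcal E^c]=o(1/t)$. By (2.5), $\mathrm E[T^2;\mathcal E]$ has the form of the right side of (2.4).

By (2.2),

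$$\mathrm E[T^2;\,\mathcal E^c]\le C\,\mathrm E[1+\nu;\,\mathcal E^c]+C\,\mathrm E[\nu V;\,V>1].$$

The first term is $o(1/t)$ by (2.6). The second is $O(e^{-ct})$ by (2.3), because we may take $z<1$. ∎

## 3. Divergence of the mean square error when $\rho\le1$

**LEMMA 3.1.** *Assume 3′. Let $p_n\sim c_1h(n)$ with $c_1>0$, let $\gamma>0$, and let $N_j\to\infty$ be integers. There are integers $n_j\to\infty$ such that $n_jp_{n_j}\sim\gamma N_j$ and a binomial variable with parameters $n_j,p_{n_j}$ equals $N_j$ with probability*

$$\exp\{N_j(1-\gamma+\log\gamma+o(1))\}.$$

PROOF. Let $n_j$ be the least $n$ with $c_1nh(n)\ge\gamma N_j$. By 2′ and 3′, $n_jp_{n_j}\sim\gamma N_j$, and by 1′, $N_j/n_j\to0$. Dropping the index, the probability is

$$\frac{n(n-1)\cdots(n-N+1)}{n^N}\cdot\frac{(np)^N}{N!}\cdot(1-p)^{n-N}.$$

The first factor is $e^{o(N)}$ and the last is $e^{-\gamma N+o(N)}$. Stirling's formula completes the proof. ∎

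**THEOREM 3.1.** *Suppose that $\rho(K)<1$, that 3′ holds, and that the distribution is regular with $\sigma^2(x)>0$. Then*

$$\limsup_{n\to\infty}\frac{\log R_n}{Lg(x)\,nh(n)}=\frac1{\rho(K)}-1,$$

*where $1/0=\infty$. If some $a_N$ is infinite, then $R_n=\infty$ for all large $n$, even without 3′.*

PROOF. By (2.1) and (2.2),

$$R_n\ge\tfrac12\sigma^2(x)\,\mathrm P(\nu=N)\,(1-\epsilon_n)^Na_N .\tag{3.1}$$

This proves the last assertion, so assume that every $a_N$ is finite.

Take $\gamma\in(\rho,1)$. There are $N_j\to\infty$ with $a_{N_j}\ge\gamma^{-N_j}$. Lemma 3.1 and (3.1) give $\log R_{n_j}\ge N_j(1-\gamma+o(1))$, with $\tau_{n_j}\sim\gamma N_j$. The upper limit is therefore at least $1/\gamma-1$, and we let $\gamma\downarrow\rho$.

If $\rho>0$, then (2.2) and (2.3) give $R_n\le C(1+np_n+e^{(z-1)np_n})$ for each $z>1/\rho$. This yields the opposite inequality. ∎

To settle the case $\rho=1$ we tilt the design. Put $\Lambda(\theta)=\mathrm Ee^{-\theta W_1}$. Since $\mathrm EW_1=1/L>0$,

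$$\Lambda(\theta)<1\quad\text{for all small }\theta>0.\tag{3.2}$$

We shall also use the inequality

$$|S_N|\le\kappa\sqrt N\quad\text{on the event }\{V_N>1\}.\tag{3.3}$$

Let $J_0=[x-1,x+1]$. For a bounded Borel function $\psi$ on $J_0$, let $R_n(\psi)$ be the mean square error when $X$ has density $g_\psi=e^\psi/\int_{J_0}e^\psi$ on $J_0$ and $Y$ is standard normal and independent of $X$. This distribution is regular if $\psi$ is continuous.

**THEOREM 3.2.** *Suppose that $\rho(K)\le1$ and that 3′ holds. Then $\limsup R_n(\psi)=\infty$ for all $\psi\in C(J_0)$ outside a set of first category.*

PROOF. By Theorem 3.1 we may assume $\rho=1$. We have $R_n(\psi)=\mathrm E_\psi V$, and the function $V$ does not depend on $\psi$. By Fatou's lemma, $R_n(\psi)$ is lower semicontinuous under bounded almost everywhere convergence of $\psi$. In particular the sets

$$F_M=\{\psi\in C(J_0):R_n(\psi)\le M\text{ for all }n\ge M\},\qquad M=1,2,\dots,$$

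are closed. It suffices to show that none of them contains a ball.

Suppose that $F_M$ contains the closed ball with centre $\psi_0$ and radius $\delta$. A Borel function $\psi$ with $|\psi-\psi_0|\le\delta$ is an almost everywhere limit of members of this ball. Hence it also satisfies $R_n(\psi)\le M$ for all $n\ge M$.

Choose $0<\theta\le\delta/\kappa$ with $\Lambda=\Lambda(\theta)<1$, and at sample size $n$ use

$$\psi_n(v)=\psi_0(v)-\theta K\big((x-v)/h(n)\big).$$

The normalizing constant of $g_{\psi_n}$ tends to that of $g_{\psi_0}$. Thus $\nu$ is binomial with $p_n\sim g_{\psi_0}(x)L\Lambda h(n)$. The rescaled points that fall in $G$ have density at least $(1-\epsilon_n)e^{-\theta K(u)}/(L\Lambda)$, where $\epsilon_n\to0$. By (3.3),

$$R_n(\psi_n)\ge\mathrm P(\nu=N)\,(1-\epsilon_n)^N\Lambda^{-N}e^{-\theta\kappa\sqrt N}a_N .$$

As $\rho=1$, there are $N_j\to\infty$ with $a_{N_j}=e^{o(N_j)}$. Lemma 3.1 with $\gamma=1$ now gives $R_{n_j}(\psi_{n_j})\ge\Lambda^{-N_j}e^{o(N_j)}\to\infty$, a contradiction. ∎

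Theorems 2.1 and 3.2, with Baire's theorem, give the criterion.

**COROLLARY 3.1.** *For a kernel satisfying 1° and 2°, the following are equivalent.*

(a) *$\rho(K)>1$.*

(b) *$R_n\to0$ for every regular distribution and every bandwidth satisfying 1′ and 2′.*

(c) *For some bandwidth satisfying 1′–3′, $\limsup R_n<\infty$ for every regular distribution.*

The next statement is a form of the phenomenon noted in [9]. It covers every sign-changing kernel that is continuously differentiable and nonconstant on some interval.

**PROPOSITION 3.1.** *If $\mathrm P(W_1<0)>0$ and the law of $W_1$ is not singular with respect to Lebesgue measure, then some $a_N$ is infinite.*

PROOF. The law $\pi$ of $W_1$ dominates $f(w)dw$ for some bounded $f\ge0$ that has positive integral and vanishes on an interval $(-\delta,\delta)$. The convolution $f*f$ is continuous and is positive on some interval. So, for a large $k$, the continuous function $f^{*2k}$ is positive on an interval $(y-2\kappa,y+2\kappa)$.

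The support of $\pi$ has points of both signs. Hence $|y+lw|\le\kappa$ for some point $w$ of the support and some integer $l\ge0$. It follows that the continuous density $f^{*2k}*\pi^{*l}$ is positive at $0$.

With $N=2k+l$, we obtain $\mathrm P(|W_1|\ge\delta,\ S_N\in ds)\ge c\,ds$ near $s=0$. On the event $\{|W_1|\ge\delta,\ 0<|S_N|<\delta\}$ we have $V_N\ge\delta^2/S_N^2>1$. Therefore $a_N=\infty$. ∎

## 4. Kernels with finitely many values

Suppose that the nonzero values of $K$ are $w_1,\dots,w_d$, not all of one sign, and that they are taken on sets of positive measures $L\pi_1,\dots,L\pi_d$. For a vector $\mathbf k$ of nonnegative integers put

$$|\mathbf k|=\sum k_i,\qquad\mathbf k\cdot\mathbf w=\sum k_iw_i,\qquad D(\mathbf k)=\sum\frac{k_i}{|\mathbf k|}\log\frac{k_i}{|\mathbf k|\pi_i}.$$

Let $\mathcal K$ be the infinite set of those $\mathbf k$ for which $0<(\mathbf k\cdot\mathbf w)^2<\sum k_iw_i^2$.

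**THEOREM 4.1.** *For such a kernel,*

$$\log\frac1{\rho(K)}=\limsup_{\mathbf k\in\mathcal K,\ |\mathbf k|\to\infty}\Big\{\frac2{|\mathbf k|}\log\frac1{|\mathbf k\cdot\mathbf w|}-D(\mathbf k)\Big\}.\tag{4.1}$$

*In particular $\rho(K)>1$ if the ratios $w_i/w_1$ are algebraic, and also for Lebesgue almost every choice of these ratios.*

PROOF. We have

$$a_N=\sum_{\mathbf k\in\mathcal K,\ |\mathbf k|=N}P_{\mathbf k}\,\frac{\sum k_iw_i^2}{(\mathbf k\cdot\mathbf w)^2},$$

where $P_{\mathbf k}$ is the multinomial probability of $\mathbf k$. By [13, Theorem 11.1.4],

$$(N+1)^{-d}e^{-ND(\mathbf k)}\le P_{\mathbf k}\le e^{-ND(\mathbf k)}.$$

There are at most $(N+1)^d$ terms, and $cN\le\sum k_iw_i^2\le CN$. The Cauchy–Hadamard formula gives (4.1).

Along $\mathcal K$ we have $\mathbf k\cdot\mathbf w/|\mathbf k|\to0$, whereas $\sum\pi_iw_i=1/L$. So $\mathbf k/|\mathbf k|$ stays away from $(\pi_1,\dots,\pi_d)$, and $\liminf D(\mathbf k)>0$. Consequently $\rho>1$ whenever $|\mathbf k\cdot\mathbf w|\ge c|\mathbf k|^{-C}$ on $\mathcal K$. This bound holds for algebraic ratios by Liouville's inequality, and for almost all ratios by the Borel–Cantelli lemma. ∎

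For irrational $\vartheta$ with continued fraction denominators $q_j$, let

$$\beta(\vartheta)=\limsup_{j\to\infty}q_j^{-1}\log q_{j+1},$$

and let $\beta(\vartheta)=0$ for rational $\vartheta$. Write $D_s$ for the right side of (1.5). It is the Kullback–Leibler divergence of $(s^3,1-s^3)$ from $(s,1-s)$, so it is positive. Let $\|y\|$ denote the distance from $y$ to the nearest integer.

**THEOREM 4.2.** *The kernel $K_s$ in (1.4) is of order four, and*

$$\rho(K_s)=\exp\{D_s-2\beta(s^3)\}.$$

PROOF. Direct integration shows that $\int K_s=1$ and that its first three moments vanish. Here $(\pi_1,\pi_2)=(s,1-s)$. For $\mathbf k=(i,N-i)$, the number $\mathbf k\cdot\mathbf w$ is a constant multiple of $i-Ns^3$. Along $\mathcal K$ we have $i/N\to s^3$, so $D(\mathbf k)\to D_s$.

Let $d_N\in(0,1]$ be the least nonzero value of $|i-Ns^3|$ over integers $i$. For large $N$ it is attained by a member of $\mathcal K$. Thus (4.1) becomes

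$$\log(1/\rho)=2\limsup N^{-1}\log(1/d_N)-D_s .$$

If $s^3$ is rational, $d_N$ is bounded away from zero. Otherwise $d_N=\|Ns^3\|$, and we use the classical inequalities

$$\frac1{2q_{j+1}}<\|q_js^3\|<\frac1{q_{j+1}},\qquad\|Ns^3\|\ge\|q_js^3\|\quad(q_j\le N<q_{j+1}).$$

In both cases the upper limit is $\beta(s^3)$. ∎

*Remark 4.1.* Any initial segment of a continued fraction can be continued so that $\beta$ takes a prescribed value in $[0,\infty]$. Hence (1.5) holds on a dense set of $s$ and fails on a dense set of $s$. The exponent $\beta$ is familiar from the sharp spectral transition for the almost Mathieu operator [15], where it competes with a Lyapunov exponent. Here it competes with a large deviation rate.

## 5. Continuous kernels

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $K$ has modulus $\omega$ on a set if $|K(u)-K(v)|\le C\omega(|u-v|)$ on that set.

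**THEOREM 5.1.** *Suppose that (1.6) fails. Let $K$ satisfy 1°, and suppose that on some compact interval it has modulus $\omega$ and takes values of both signs. Then $R_n=\infty$ for all large $n$, for every regular distribution with $\sigma^2(x)>0$.*

PROOF. We may take the interval to be $J=[a,b]$ with $K(a)<0<K(b)$, the other case being symmetric. For large $n$ we have $g\ge g(x)/2$ and $\sigma^2\ge\sigma^2(x)/2$ on $x-hJ$. Restricting to samples contained in $x-hJ$, we obtain

$$R_n\ge\frac{\sigma^2(x)}2\Big(\frac{hg(x)}2\Big)^n\int_{J^n}\frac{\sum K(u_i)^2}{(\sum K(u_i))^2}\,du_1\cdots du_n,$$

where the integrand is $0$ when its denominator vanishes.

The set $\{u\in J:0<K(u)<|K(a)|/n\}$ has positive measure. Fix $u_2,\dots,u_n$ in it. Then $y=-\sum_{i\ge2}K(u_i)$ lies in $(K(a),0)$. Let $u_0<b$ be the last point of $J$ at which $K=y$. On $(u_0,b]$ we have $0<K(u)-y\le C\omega(u-u_0)$. The integral over $u_1$ is therefore at least

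$$C^{-2}K(u_2)^2\int_0^{b-u_0}\omega(v)^{-2}dv=\infty .\qquad∎$$

For the converse we construct a kernel whose values lie, almost everywhere, in a shifted copy of the dyadic rationals. The shift makes exact cancellation impossible, so the result does not rely on the convention in (1.1).

Let $e_0e_1e_2\cdots=01101001\cdots$ be the Thue–Morse sequence and put $\xi=\sum_{i\ge0}e_i2^{-i-1}$. The next lemma uses a repetition argument of the kind employed by Adamczewski and Cassaigne [12].

**LEMMA 5.1.** *For all integers $j\ge0$ and $N\ge1$,*

$$\|2^jN\xi\|\ge\tfrac18(4N)^{-24}.$$

PROOF. We use two standard facts [11, Chapter 1]. First, the sequence contains no nonempty block repeated three times in succession. Second, for each $k$ it is a concatenation of copies of two words of length $2^k$. Taking $l\le2^k<2l$, the second fact shows that it has at most $8l$ different blocks of length $l$.

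Let $y_i$ be the fractional part of $2^i\xi$, whose binary digits are $e_i,e_{i+1},\dots$. Since $000$ and $111$ do not occur, $y_i\in[1/8,7/8]$. If $i<i'$, the first fact shows that the expansions of $y_i$ and $y_{i'}$ first differ at some place $k\le2(i'-i)$. Hence

$$|y_i-y_{i'}|\ge2^{-k}(1-\tfrac34)\ge2^{-2(i'-i)-2}.$$

Choose $l$ with $2N\le2^l<4N$. Among $j,\dots,j+8l$ there are $i<i'$ such that $y_i$ and $y_{i'}$ have the same first $l$ digits. Then $N|y_i-y_{i'}|\le1/2$, and so

$$2^{-16l-2}\le N|y_i-y_{i'}|=\|N(y_i-y_{i'})\|\le\|2^iN\xi\|+\|2^{i'}N\xi\|\le2^{8l+1}\|2^jN\xi\| .\qquad∎$$

From now on assume (1.6), and normalize $\omega(1)=1$. Put $\ell_j=\omega^{-1}(2^{-j})$ for $j\ge0$. Concavity gives $\ell_{j+1}\le\ell_j/2$. Therefore

$$\sum_{j\ge0}4^j\ell_j\le2\sum_{j\ge0}4^j(\ell_j-\ell_{j+1})\le2\int_0^1\omega(t)^{-2}dt<\infty .\tag{5.1}$$

Let $\Gamma_j=\xi+2^{-j}\mathbb Z$, and define the measure

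$$\lambda=c_0\sum_{j\ge0}\ell_j\sum_{y\in\Gamma_j}\delta_y,\qquad c_0=\Big(\sum_{j\ge0}2^j\ell_j\Big)^{-1}\le1 .$$

It has period $1$ and mass $1$ in each period. The *level* of an atom $y$ is the least $j$ with $y\in\Gamma_j$. An atom of level $j$ has mass between $c_0\ell_j$ and $2c_0\ell_j$.

**LEMMA 5.2.** *There is a nondecreasing function $\phi$ on the real line that maps Lebesgue measure to $\lambda$ and satisfies $\phi(0)=0$, $|\phi(v)-v|\le1$, and*

$$|\phi(v)-\phi(v')|\le(2/c_0)\,\omega(|v-v'|)\qquad\text{for }|v-v'|\le1 .$$

PROOF. Let $F$ be the right-continuous function with $F(0)=0$ and $F(y')-F(y)=\lambda((y,y'])$ for $y<y'$. It is strictly increasing, and $F(y+1)=F(y)+1$. Put $\phi(v)=\inf\{y:F(y)\ge v\}$. This function is nondecreasing, maps Lebesgue measure to $\lambda$, fixes the integers, and satisfies $\phi(v+1)=\phi(v)+1$.

Only the last inequality remains. Let $0<v'-v\le1$, and suppose that $\phi(v')>\phi(v)$. Choose $j\ge1$ with $2^{-j}<\phi(v')-\phi(v)\le2^{1-j}$. The open interval $(\phi(v),\phi(v'))$ contains a point of $\Gamma_j$. The preimage of this point lies in $(v,v')$ and has length at least $c_0\ell_j$. Hence

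$$\phi(v')-\phi(v)\le2\omega(\ell_j)\le2\omega((v'-v)/c_0)\le(2/c_0)\,\omega(v'-v).\qquad∎$$

Let $\mathcal P$ be the class of continuous functions $P$ with compact support that consist of finitely many linear pieces and have nonzero slope on every piece where they do not vanish identically.

**LEMMA 5.3.** *Let $P\in\mathcal P$, $\varepsilon>0$ and $K=\varepsilon\phi(P/\varepsilon)$, and suppose that $\int K=1$. Then $K$ has modulus $\omega$ on the real line, $\rho(K)>1$, and $S_N\ne0$ almost surely for every $N\ge1$.*

PROOF. The first assertion follows from Lemma 5.2, since $P$ is bounded and Lipschitz and $\omega$ is concave.

We have $G\subset\{P\ne0\}$, and the image under $P/\varepsilon$ of Lebesgue measure on $\{P\neq0\}$ has a bounded density. So the law of $W_1/\varepsilon$ is at most $C\lambda$. In particular, almost surely $S_N/\varepsilon\in N\xi+2^{-j}\mathbb Z$ for some $j$. By Lemma 5.1, $S_N\ne0$.

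Fix $\theta>0$ as in (3.2) and write $\Lambda=\Lambda(\theta)$. Let $\mathrm E_\theta$ denote expectation when the $W_i$ are independent and their law is reweighted by $e^{-\theta w}/\Lambda$. The reweighted law of $W_1/\varepsilon$ is again at most $C\lambda$.

One of the $N$ variables $W_i/\varepsilon$ has the largest level. By symmetry, at the cost of a factor $N$, we may assume that it is the first. Call this level $j$, and condition on values $W_2/\varepsilon,\dots,W_N/\varepsilon\in\Gamma_j$. As $W_1/\varepsilon$ runs through the atoms of level $j$, the sum $S_N/\varepsilon$ takes distinct values in $N\xi+2^{-j}\mathbb Z$, each with probability at most $C\ell_j$. Since $\sum_{k\in\mathbb Z}(y+k)^{-2}\le C\|y\|^{-2}$, Lemma 5.1 and (5.1) give

$$\mathrm E_\theta S_N^{-2}\le CN\sum_{j\ge0}\ell_j\,4^j\,\|2^jN\xi\|^{-2}\le CN^{49}.$$

Returning to the original law and using (3.3), we obtain

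$$a_N=\Lambda^N\,\mathrm E_\theta[V_Ne^{\theta S_N};\,V_N>1]\le\Lambda^Ne^{\theta\kappa\sqrt N}\kappa^2N\,\mathrm E_\theta S_N^{-2}\le CN^{50}e^{\theta\kappa\sqrt N}\Lambda^N .$$

Thus $\rho\ge1/\Lambda>1$. ∎

It remains to meet the moment conditions exactly.

**THEOREM 5.2.** *Suppose that (1.6) holds, and let $m\ge1$. There is a compactly supported kernel $K$ of order $m$ such that*

(a) *$K$ has modulus $\omega$ on the real line;*

(b) *$\rho(K)>1$;*

(c) *with probability one, the denominator of (1.1) vanishes only if all its terms vanish.*

*Moreover, every continuous kernel of order $m$ supported in $[-H,H]$ is a uniform limit of such kernels supported in $[-H,H+1]$.*

PROOF. Let $\chi_0,\dots,\chi_{m-1}$ be nonnegative triangular functions with disjoint supports in $[H,H+1]$. The matrix $\Theta=(\int u^i\chi_k(u)du)_{0\le i,k<m}$ is invertible. Indeed, a polynomial of degree less than $m$ that is orthogonal to every $\chi_k$ has a zero in each of the $m$ supports, and so vanishes identically. In particular some linear combination of the $\chi_k$ is a continuous kernel of order $m$. It therefore suffices to prove the approximation statement.

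Let $K_0$ be the given kernel and let $\varepsilon>0$. Choose $P\in\mathcal P$, supported in $[-H,H]$, with $\sup|P-K_0|\le\varepsilon$. For $\mathbf v\in\mathbb R^m$ put

$$P_{\mathbf v}=P+\sum_kv_k\chi_k\in\mathcal P,\qquad K_{\mathbf v}=\varepsilon\phi(P_{\mathbf v}/\varepsilon).$$

The function $K_{\mathbf v}-K_0-\sum v_k\chi_k$ is supported in $[-H,H+1]$ and is bounded by $2\varepsilon$. Hence the vector of moments of $K_{\mathbf v}$ of orders $0,\dots,m-1$ is

$$(1,0,\dots,0)^{\top}+\Theta\mathbf v+\mathbf r(\mathbf v),$$

where $\mathbf r$ is continuous and $|\mathbf r(\mathbf v)|\le C\varepsilon$, with $C$ independent of $\mathbf v$ and $\varepsilon$.

By Brouwer's theorem, the map $\mathbf v\mapsto-\Theta^{-1}\mathbf r(\mathbf v)$ has a fixed point, and this point satisfies $|\mathbf v|\le C\varepsilon$. The corresponding $K_{\mathbf v}$ is a kernel of order $m$ with $\sup|K_{\mathbf v}-K_0|\le C\varepsilon$. Lemma 5.3 gives (a) and (b). It also gives (c), because $X$ has a density. ∎

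*Remark 5.1.* A modulus equal to $t^\alpha$ satisfies (1.6) exactly when $\alpha<1/2$. A modulus equal to $t^{1/2}(\log(1/t))^\alpha$ near zero satisfies it exactly when $\alpha>1/2$. Lévy's modulus $(t\log(1/t))^{1/2}$ is thus just excluded.

## 6. The speed of the convergence

As in Wahba [4] and Noda [5], let $W_r^{(m)}(M)$ be the class of functions $f$ whose derivative $f^{(m-1)}$ is locally absolutely continuous and whose $m$th derivative has $L_r$ norm at most $M$. Here $1\le r\le\infty$ and $mr>1$. With $1/r+1/q=1$, put

$$A=\frac{\int|u|^{m-1/r}|K(u)|\,du}{(m-1)!\,[(m-1)q+1]^{1/q}},\qquad Q(x)=\frac{MA\,(1+|\eta(x)|)}{g(x)},$$

where $[(m-1)q+1]^{1/q}$ is read as $1$ if $q=\infty$.

**THEOREM 6.1.** *Let $K$ be a compactly supported kernel of order $m$ with $\rho(K)>1$. Suppose that the distribution is regular and that $g$ and $g\eta$ belong to $W_r^{(m)}(M)$. Then*

$$R_n\le Q^2(x)\,h(n)^{2m-2/r}(1+o(1))+\frac{B\sigma^2(x)+o(1)}{g(x)\,nh(n)} .$$

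*In particular, for $h(n)=n^{-1/(2m+1-2/r)}$,*

$$R_n=O\big(n^{-(2m-2/r)/(2m+1-2/r)}\big).$$

PROOF. Taylor's formula with integral remainder and Hölder's inequality give Wahba's bound

$$\Big|\int K(u)f(x-hu)\,du-f(x)\Big|\le MAh^{m-1/r},\qquad f\in W_r^{(m)}(M).$$

Applying it to $g$ and $g\eta$, we find $|b_n|\le Q(x)h^{m-1/r}(1+o(1))$. Now use Theorem 2.1. ∎

By Theorem 5.2, the hypothesis on $K$ can be met for every $m$, with $A$ and $B$ as close as we please to their values for any continuous compactly supported kernel of order $m$.

For the kernels $K_s$, take $m=4$, $r=\infty$ and $h(n)=n^{-1/9}$, and suppose that $\sigma^2(x)>0$. Under the assumptions of Theorem 6.1 on the distribution, $R_n=O(n^{-8/9})$ if $2\beta(s^3)<D_s$. If $2\beta(s^3)>D_s$, then instead

$$\limsup_{n\to\infty}\frac{\log R_n}{2g(x)\,n^{8/9}}=e^{2\beta(s^3)-D_s}-1>0 .$$

Finally, (1.6) is exactly the condition under which a continuous kernel can improve on the second-order rate.

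**COROLLARY 6.1.** *Let $X$ be uniform on $[x-1,x+1]$, and let $Y-(X-x)^2$ be standard normal and independent of $X$. There exist a compactly supported kernel with modulus $\omega$ and a bandwidth satisfying 1′ and 2′ for which $R_n=o(n^{-4/5})$ if and only if (1.6) holds.*

PROOF. For large $n$ we have $b_n=h^2\int u^2K(u)du$. If (1.6) holds, take the kernel of Theorem 5.2 with $m=3$, and $h(n)=n^{-1/9}$. Theorem 2.1 gives $R_n=O(n^{-8/9})$.

Suppose that (1.6) fails. A kernel with modulus $\omega$ that takes a negative value has $R_n=\infty$ for large $n$, by Theorem 5.1. A nonnegative kernel has $\int u^2K(u)du>0$, so Theorem 2.1 gives $R_n\ge c\{h^4+(nh)^{-1}\}\ge c\,n^{-4/5}$. ∎

## REFERENCES

[1] Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33**, 1065–1076.

[2] Nadaraya, E. A. (1964). On estimating regression, *Theory Prob. Appl.*, **9**, 141–142.

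[3] Watson, G. S. (1964). Smooth regression analysis, *Sankhyā A*, **26**, 359–372.

[4] Wahba, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation, *Ann. Statist.*, **3**, 15–29.

[5] Noda, K. (1976). Estimation of a regression function by the Parzen kernel-type density estimators, *Ann. Inst. Statist. Math.*, **28**, 221–234.

[6] Collomb, G. (1977). Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé, *C. R. Acad. Sci. Paris*, **285**, 289–292.

[7] Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators, *J. Amer. Statist. Assoc.*, **72**, 420–423.

[8] Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression, *Ann. Statist.*, **8**, 240–246.

[9] Härdle, W. and Marron, J. S. (1983). The nonexistence of moments of some kernel regression estimators, Mimeo Series No. 1537, Institute of Statistics, University of North Carolina.

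[10] Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies, *Ann. Statist.*, **21**, 196–216.

[11] Allouche, J.-P. and Shallit, J. (2003). *Automatic Sequences*, Cambridge University Press, Cambridge.

[12] Adamczewski, B. and Cassaigne, J. (2006). Diophantine properties of real numbers generated by finite automata, *Compositio Math.*, **142**, 1351–1372.

[13] Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed., Wiley, Hoboken.

[14] Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation, *Bernoulli*, **15**, 1259–1286.

[15] Avila, A., You, J. and Zhou, Q. (2017). Sharp phase transitions for the almost Mathieu operator, *Duke Math. J.*, **166**, 2697–2718.
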